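# Contours of Regularization Graphs — A classification of the jumps of finite energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which discontinuities have finite energy for a regularization graph built from constant-coefficient differential operators, matrices and Radon norms. To each such graph in dimension $d$ we attach an algebraic index $\kappa\in\{0,\dots,d\}$. We prove that it is exactly the number of directions in which jump sets must satisfy a Dini flatness condition. It follows that the indicator function of a single $C^1$ domain decides, for all graphs at once, whether the functional is finite on $BV$. In the plane, apart from finitely many normal directions, there are only three possibilities: the admissible jump sets are the null sets, the sets covered by countably many curves of Besov class $B^1_{1,1}$, or all rectifiable sets. A planar graph of order one either forbids the contours of binary images, allows all of them, or requires exactly one of the regularities $B^1_{1,1},BV^2,BV^3,\dots$. All cases occur.

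Key words: Regularization graph, jump set, infimal convolution, Besov space, rectifiability.

2020 Mathematics Subject Classification: 26B30, 49Q20, 46E35, 65J20.

## 1 Introduction

Total variation (TV) [16] owes its place in imaging to the fact that functions of bounded variation may jump across arbitrary rectifiable sets. The infimal convolution of [9] and total generalized variation (TGV) [6] keep this property, since their energy space is again $BV$, see [5]. Second-order TV allows no jumps at all. Whether contours have finite energy is thus one of the first things to know about a new regularizer.

The regularization graphs of Bredies, Carioni and Holler [4] produce new regularizers in unlimited supply. Their theory guarantees well-posedness, but does not say which images have finite energy. Each of the differential examples in [4] admits either all of $BV$ or no jumps. We ask whether a graph can do anything in between, and how to read this off from the graph.

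A prototypical example is the graph with two edges

$$\mathcal I_{\{0\}}\ \xrightarrow[\ \Phi=\operatorname{trace}\ ]{\Theta=\nabla}\ \mathcal I_{\{0\}}\ \xrightarrow[\ \Phi=\text{inclusion}\ ]{\Theta=\operatorname{Id}}\ \|\cdot\|_{\mathcal M},$$

where the first edge variable is a matrix field and the second takes values in the 3-tensors that are symmetric in the last two indices. On a simply connected domain its functional is

$$R(u)=\inf\{\|\nabla^2v\|_{\mathcal M}\mid \operatorname{div}v=u\}.\tag{1.1}$$

It is isotropic and scales like TV. We will see that it is finite on the indicator functions of discs and polygons, but infinite on those of certain $C^1$ domains. For a planar Lipschitz domain it is finite precisely when the boundary is of class $B^1_{1,1}$.

**Contribution in relation to earlier work.** We treat all graphs of this kind, of any size and order, and prove the following.

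- An explicit rank $\kappa$ is the exact number of directions in which jump sets are forced to be flat (Theorem 6.1).
- A graph is finite on $BV$ if and only if an explicit linear system is solvable, and if and only if it is finite on one universal binary image (Theorem 6.2).
- In the plane, the jump sets of (1.1) represent the only behaviour between those of $\mathrm{TV}$ and $\mathrm{TV}^2$, up to finitely many normal directions (Theorem 6.4).
- For binary images, the intermediate graphs of order one split further according to the multiplicity of a real root (Theorem 6.5). Some force finite total curvature, but no isotropic graph does.

Jump sets of locally integrable functions are always rectifiable [12]. For operators with finite-dimensional kernel, traces and jump formulas are established in [7, 3, 2]. These give the pointwise compatibility between a jump and its normal. That condition cannot separate (1.1) from TV, because both allow every normal. The results of [21, 8] concern the location of the jumps of minimizers in denoising, which is a different question.

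The closest analytic results are the following two. Uspenskii's theorem identifies $B^1_{1,1}$ as the trace space of $W^{2,1}$ on a hyperplane, see [15], and Lemma 4.1 uses the same mechanism. Cruz and Tolsa [11] and Tolsa [20] relate the $W^{s,p}$ regularity, $sp>1$, of the Beurling transform of an indicator function to the Besov regularity of the boundary. Their converse requires a small Lipschitz constant. They treat one fixed linear transform of the image, whereas the edge variables of a graph are underdetermined and may be chosen nonlinearly. We also use Smith's identity [17], Gagliardo's extension method [14], and the regularized distance and Marcinkiewicz-type arguments of [18].

**Organization.** Section 2 fixes the setting and gives examples. Section 3 reduces a graph to a first-order constraint and defines its invariants. Section 4 derives necessary conditions on jumps, and Section 5 constructs functions with prescribed jumps. Section 6 contains the classification. The Appendix provides the rough surfaces needed for sharpness.

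## 2 Notation and assumptions

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. A regularization graph [4] consists of a finite rooted tree $(V,E)$, node functionals $\Psi_n$, weights $\alpha_e\geq0$, and forward and backward operators $\Theta_e$, $\Phi_e$. Its functional is

$$R_\alpha(u)=\inf_{(w_e)_e}\sum_{n\in V}\Psi_n(v_n),\qquad v_n=\Theta_{(n^-,n)}w_{(n^-,n)}-\sum_{(n,m)\in E}\alpha_{(n,m)}\Phi_{(n,m)}w_{(n,m)}.$$

Here $n^-$ is the parent of $n$, and at the root the first term of $v_n$ is $u$. We call the graph *differential* if the following hold.

- **(D1)** All variables are finite Radon measures on $\Omega$ with values in Euclidean spaces, and $u$ is scalar.
- **(D2)** Each $\Theta_e$ is a homogeneous constant-coefficient differential operator of order $k_e\ge0$ with finite-dimensional kernel. Its domain consists of all $w$ for which $\Theta_ew$ is a finite measure.
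- **(D3)** Each $\Phi_e$ is a constant matrix.
- **(D4)** Each $\Psi_n$ is a Radon norm or the convex indicator $\mathcal I_{\{0\}}$. In the second case $n$ is a *splitting node*.
- **(D5)** $R_\alpha$ is not finite on all measures.

All graphs below are differential.

**Remark 2.1.** Assumption (D5) only excludes a trivial case. Testing (D2) with plane waves shows that the symbol $\Theta_e(\xi)$ is injective for real $\xi\ne0$. Fix $1<p<d/(d-1)$. Interior elliptic regularity [3] gives, for $k_e\ge1$,

$$w\in\operatorname{dom}\Theta_e\quad\Longrightarrow\quad w\in W^{k_e-1,p}_{\rm loc}(\Omega).\tag{2.1}$$

A *Lipschitz surface* is a set $\Gamma=\{x_y=(y,f(y))\mid y\in\mathbb R^{d-1}\}$, in some orthonormal coordinates, where $f$ is Lipschitz with constant $L$. We write

$$\delta(x)=x_d-f(x'),\qquad \Gamma^\pm=\{\pm\delta>0\},\qquad N_f=(-\nabla f,1).$$

The approximate jump set of $u\in L^1_{\rm loc}$ is $J_u$ and its normal is $\nu_u$, see [1]. By [12], $J_u$ is covered by countably many Lipschitz surfaces. On surfaces, null sets refer to $\mathcal H^{d-1}$.

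Let $\mathcal T$ be the set of 1-Lipschitz functions on $\mathbb R^{d-1}$ that vanish outside the unit ball, and let $\mathcal T_0$ consist of those with integral zero. For $0\le k\le d-1$ put

$$\beta_f(y,t)=\inf_{l\text{ affine}}t^{-d}\int_{B_t(y)}|f-l|,\qquad \beta^k_f(y,t)=\inf_{\dim T=k}\ \sup_{\psi\in\mathcal T_0}\Big|P_T\int\psi(z)\nabla f(y+tz)\,dz\Big|,$$

where $P_T$ is the orthogonal projection onto the subspace $T\subset\mathbb R^{d-1}$. Thus $\beta_f^k$ measures the oscillation of the slope in the $k$ best directions. For $d=2$, integration by parts and $L^1$–$L^\infty$ duality give $\beta^1_f=\beta_f$.

An integrable $f$ belongs to the Besov space $B^1_{1,1}$ if and only if $\int_{\mathbb R^{d-1}}\int_0^1\beta_f\frac{dt}t\,dy<\infty$, see [13]. We use only this description.

**Definition 2.2.** A *Besov surface* is a Lipschitz surface with $f\in B^1_{1,1}$. A Borel set $\Sigma$ is *Besov rectifiable* if countably many Besov surfaces cover it up to a null set. It is *flat in $k$ directions*, $k\le d-1$, if for every Lipschitz surface

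$$\int_0^1\beta_f^k(y,t)\frac{dt}t<\infty\quad\text{for a.e. }y\text{ with }x_y\in\Sigma.$$

It is *flat in $d$ directions* if it is a null set.

### 2.1 Examples

**Classical models.** The graphs given in [4] for $\mathrm{TV}^k$ and $\mathrm{TGV}^k$, read on spaces of measures, are differential. So are their sums and infimal convolutions.

**Constrained total variation.** Let $U$ be a Euclidean space, $\pi:U\to\mathbb R$ linear, and $\mathcal A$ a homogeneous first-order operator on $U$-valued fields. Then

$$R(u)=\inf\{\|\nabla W\|_{\mathcal M}\mid \pi W=u,\ \mathcal AW=0\}\tag{2.2}$$

comes from a graph with two edges as in the introduction. The first backward operator is $\pi$. The second is the inclusion of the subspace of $U\otimes\mathbb R^d$ to which $\mathcal AW=0$ confines $\nabla W$.

For simply connected $\Omega$, the choice $W=\nabla v$, $\mathcal A=\operatorname{curl}$ gives (1.1). For $d=2$ and scalar $v$, the choice $W=\nabla^kv$, $k\geq1$, gives

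$$R(u)=\inf\{\|\nabla^{k+1}v\|_{\mathcal M}\mid \partial_1^kv=u\}.\tag{2.3}$$

## 3 Algebraic properties of differential graphs

We first show that, as far as jumps are concerned, every graph behaves like one of the form (2.2).

The *order* of a node is the sum of the $k_e$ along the path from the root. The order of the graph is the largest order of a node. Let $E_{ij}$ be the set of edges from a node of order $i$ to one of order $j$. Delete from $v_n$ the terms of all edges that end at order at least two, and call the result $\ell_n$. Put

$$z=(u,(w_e)_{e\in E_{00}\cup E_{01}}),\qquad \vartheta=(\Theta_ew_e)_{e\in E_{01}},\qquad z'=(w_e)_{e\in E_{11}}.$$

At nodes of order zero, $\ell_n$ is a matrix applied to $z$. At nodes of order one, it is a matrix applied to $(\vartheta,z')$. Regarding these variables as finite-dimensional vectors, define

$$\begin{aligned}Y_0&=\{z\mid \ell_n(z)=0\text{ at all splitting nodes of order }0\},\\ Y_1&=\{\vartheta\mid \exists z':\ \ell_n(\vartheta,z')=0\text{ at all splitting nodes of order }1\}.\end{aligned}$$

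Let $U$ be the image of $Y_0$ under $z\mapsto(w_e)_{e\in E_{01}}$. Suppose some $z\in Y_0$ had image zero and first component one. Multiplying it by an arbitrary measure, and setting the remaining edge variables to zero, would contradict (D5). Hence the first component of $z\in Y_0$ is a linear function $\pi$ of its image.

**Definition 3.1 (Principal part).** Let $\mathbb A$ be the restriction of $\bigoplus_{e\in E_{01}}\Theta_e$ to $U$-valued fields, and let $\mathcal A=P_{Y_1^\perp}\mathbb A$. The *principal part* of the graph is $(U,\pi,\mathcal A)$.

The operator $\mathbb A$ has order one and finite-dimensional kernel. For (2.2) we recover the given triple, up to an isomorphism on the values of $\mathcal A$.

**Lemma 3.2 (Reduction).**

i) *If $W\in BV(\Omega,U)$ and $\mathcal AW=0$, then $R_\alpha(\pi W)\le C\|W\|_{BV}$.*

ii) *If $R_\alpha(u)<\infty$, then $u=\pi W+h$, where $h\in W^{1,p}_{\rm loc}$, both $W$ and $\mathcal AW$ lie in $L^p_{\rm loc}$, and $\mathbb AW$ is a locally finite measure. For a graph of order one we can take $h=0$ and $\mathcal AW=0$.*

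*Proof.* i) Fix a linear lifting from $U$ to $Y_0$, and a linear choice of $z'$ for $\vartheta\in Y_1$. Apply them to $W$ and to the $Y_1$-valued measure $\mathbb AW$, and set the remaining edge variables to zero. Then $v_n=0$ at all splitting nodes. Every other $v_n$ is a matrix applied to $W$ or $\mathbb AW$.

ii) Take edge variables with finite energy. By (2.1), the deleted terms lie in $W^{1,p}_{\rm loc}$ at nodes of order zero, and in $L^p_{\rm loc}$ at nodes of order one. At splitting nodes, $\ell_n$ therefore has the same regularity.

A linear map that vanishes on the common kernel of other linear maps factors through them. Consequently

$$z-P_{Y_0}z\in W^{1,p}_{\rm loc},\qquad P_{Y_1^\perp}\vartheta\in L^p_{\rm loc}.$$

Let $W$ be the image of $P_{Y_0}z$ in $U$. Then $u-\pi W$ and $W-(w_e)_{e\in E_{01}}$ lie in $W^{1,p}_{\rm loc}$, so $\mathbb AW-\vartheta\in L^p_{\rm loc}$. With (2.1) this gives the claim. In a graph of order one no terms were deleted. ∎

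For $a\in U$, let $A_a$ be the linear map $\xi\mapsto\mathcal A(\xi)a$.

**Definition 3.3 (Invariants).** For a unit vector $\nu$ put

$$\kappa(\nu)=\min\{\operatorname{rank}A_a\mid \pi a=1,\ A_a\nu=0\},$$

with $\min\emptyset=d$. The *index* of the graph is $\kappa=\min_\nu\kappa(\nu)$.

A *potential* is a homogeneous polynomial $S:\mathbb R^d\to U$ with $\mathcal A(\xi)S(\xi)\equiv0$. Let $\mathcal J\subset\mathbb R[\xi]$ be the ideal generated by the polynomials $\pi S$. If $\mathcal J\neq0$, the set $Z$ of *exceptional directions* is the zero set of $\mathcal J$ on the unit sphere. If $\mathcal J=0$, it is the set of unit vectors at which $\operatorname{rank}\mathcal A(\nu)$ is not maximal.

Every homogeneous element of $\mathcal J$ has the form $\pi S$. The condition $\kappa=0$ is equivalent to $1\in\mathcal J$, and to the solvability of the linear system

$$\pi a=1,\qquad \mathcal A(e_1)a=\dots=\mathcal A(e_d)a=0.\tag{3.1}$$

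The set $Z$ lies in the zero set of a nonzero homogeneous polynomial, so it is finite for $d=2$. We call the graph *isotropic* if, for each rotation $O$, some automorphism of $U$ preserves $\pi$ and maps $\ker\mathcal A(\xi)$ onto $\ker\mathcal A(O\xi)$ for all $\xi$. This holds when all operators of the graph are rotation equivariant. Then $Z$ is rotation invariant and hence empty.

**Lemma 3.4.**

i) *If $\mathcal J=0$, then $\kappa(\nu)=d$ for $\nu\notin Z$. If $\mathcal J\ne0$, then $\kappa\le d-1$.*

ii) *Let $d=2$ and $\mathcal J\neq0$, and let $q_0$ be the greatest common divisor of $\mathcal J$. Then $q_0|\xi|^{2M}\in\mathcal J$ for some $M$.*

*Proof.* i) Suppose that $\mathcal A(\nu)$ has maximal rank and $\mathcal A(\nu)a=0$. Choose a minor $\Delta$ of that size with $\Delta(\nu)\neq0$. Cramer's rule gives a potential with $S(\nu)=\Delta(\nu)a$. So $\mathcal J=0$ forces $\pi a=0$. For the second claim take $a=S(\nu)/\pi S(\nu)$.

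ii) The homogeneous ideal $q_0^{-1}\mathcal J$ in two variables has no common factor, and hence no nonzero complex zero. Apply the Nullstellensatz. ∎

In case ii), $Z$ is the zero set of $q_0$ on the circle. We let $\mu$ be the largest multiplicity of a real linear factor of $q_0$, with $\mu=0$ if $Z=\emptyset$.

The examples have the following invariants.

- For $\mathrm{TV}$ and $\mathrm{TGV}^k$ we have $U=\mathbb R$, $\mathcal A=0$ and $\kappa=0$. For $\mathrm{TV}^k$ with $k\geq2$ we have $U=0$ and $\kappa=d$.
- For (1.1), $A_a\xi=0$ means that all rows of $a$ are parallel to $\xi$. Thus $\kappa(\nu)=d-1$, attained at $a=\nu\otimes\nu$.
- For (2.3) we have $\mathcal J=(\xi_1^k)$, $\kappa=1$ and $\mu=k$.
- For $1\le k\le d-1$, take in (2.2) $U=\operatorname{End}(\Lambda^k\mathbb R^d)$, $\pi=\operatorname{trace}$ and $\mathcal A(\xi)a=\iota_\xi\circ a$, where $\iota_\xi$ is contraction with $\xi$. The range of $a$ lies in $\Lambda^k((\ker A_a)^\perp)$, so $a\neq0$ implies $\operatorname{rank}A_a\ge k$. Equality holds for the orthogonal projection onto a simple $k$-vector in $\Lambda^k(\nu^\perp)$. Thus $\kappa(\nu)=k$.

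In particular, every index is attained by an isotropic graph.

### 3.1 Combining differential graphs

**Proposition 3.5.** *For the infimal convolution of two graphs, formed as in [4] with a positive weight, we have $\kappa(\nu)=\min\{\kappa^1(\nu),\kappa^2(\nu)\}$ and $\mathcal J=\mathcal J^1+\mathcal J^2$. For their sum, $\mathcal J=\mathcal J^1\cap\mathcal J^2$.*

*Proof.* Both constructions add only nodes of order zero, and in both $\mathcal A=\mathcal A^1\oplus\mathcal A^2$. Let $\alpha_*$ be the new weight. For the infimal convolution, $U=U^1\times U^2$ and $\pi a=\pi^1a^1+\alpha_*\pi^2a^2$. If $\pi a\ne0$, then $\pi^ia^i\ne0$ for some $i$, and $\operatorname{rank}A_a\ge\operatorname{rank}A^i_{a^i}$. Equality holds when the other component is zero. For the sum, $U=\{\pi^1a^1=\alpha_*\pi^2a^2\}$ and $\pi=\pi^1$. The formulas for $\mathcal J$ follow from these descriptions. ∎

## 4 Analytic properties of jump sets

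Fix a Lipschitz surface and put $Q(y,t)=\{|x'-y|<t,\ |\delta(x)|<t\}$. The next lemma shows that $W$ is constant on each half of $Q(y,t)$, up to errors that are summable over the scales. The constraint on $\mathcal AW$ will then transfer this summability to the surface.

**Lemma 4.1.** *Let $W\in L^1(\mathbb R^d,U)$ and let $\mathbb AW$ be a finite measure. There are continuous $c^\pm(y,t)\in U$, converging as $t\to0$ for a.e. $y$, such that*

$$\int_{\mathbb R^{d-1}}\int_0^\infty t^{-d}\int_{Q(y,t)\cap\Gamma^\pm}|W-c^\pm(y,t)|\,dx\,\frac{dt}t\,dy\le C|\mathbb AW|(\mathbb R^d).$$

*Proof.* By symmetry we treat only $\Gamma^+$. Since $\ker\mathbb A$ is finite dimensional, there is $m\geq1$ such that it contains no nonzero homogeneous polynomial of degree $m$. So $\nabla^{m-1}\mathbb A$ is injective on these polynomials. A left inverse is a matrix $B$ with $\nabla^m=B\nabla^{m-1}\mathbb A$.

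Choose a cube $I=\prod I_i$ centred at $e_d$ on which $|z_d-1|+L|z'|<1/2$. Choose $\varphi_i\in C_c^\infty(I_i)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Put $\varphi(z)=\prod\varphi_i(z_i)$ and

$$W_\tau(x)=\int W(x+\tau z)\varphi(z)\,dz.$$

The moments of $(s\varphi_i)'$ of orders $0,\dots,m-1$ vanish. Hence $\operatorname{div}(z\varphi)=\sum_i\partial_i^m\psi_i$ with $\psi_i\in C_c^\infty(I)$. Insert this into

$$\partial_\tau W_\tau(x)=-\tau^{-1}\int W(x+\tau z)\operatorname{div}(z\varphi)\,dz.$$

Move the $m$ derivatives onto $W$, use $\nabla^m=B\nabla^{m-1}\mathbb A$, and move $m-1$ derivatives back. This gives

$$|\partial_\tau W_\tau(x)|+\tau|\nabla\partial_\tau W_\tau(x)|\le C\tau^{-d}|\mathbb AW|(x+\tau I).$$

Let $\sigma$ be the image of $|\mathbb AW|$ under $\delta$. By the choice of $I$ and Fubini's theorem, for $s\ge0$,

$$\int\big(|\partial_\tau W_\tau|+\tau|\nabla\partial_\tau W_\tau|\big)(x_y+se_d)\,dy\le\frac C\tau\,\sigma\big((s+\tfrac\tau2,s+\tfrac{3\tau}2)\big).\tag{4.1}$$

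Set $c^+(y,t)=W_t(x_y)$. For $s=0$ the right side of (4.1) is integrable in $\tau$, so $c^+(y,t)$ converges for a.e. $y$.

We split $W-c^+=(W-W_t)+(W_t-W_t(x_y))$. Almost everywhere, $|W-W_t|\le\int_0^t|\partial_\tau W_\tau|\,d\tau$. So (4.1) yields

$$\int t^{-d}\int_{Q(y,t)\cap\Gamma^+}|W-W_t|\,dx\,dy\le\frac Ct\int_0^t\!\!\int_0^t\sigma\big((s+\tfrac\tau2,s+\tfrac{3\tau}2)\big)\,ds\,\frac{d\tau}\tau\le\frac Ct\int_{(0,5t/2)}r\,d\sigma(r).$$

In the last step, a given height $r$ is counted only for $\tau<2r$ and for $s$ in an interval of length $\tau$.

Next, $\nabla W_t=-\int_t^\infty\nabla\partial_\tau W_\tau\,d\tau$. Join $x_y$ to $x_{y+z}+se_d$ by the path $\theta\mapsto x_{y+\theta z}+\theta se_d$, $0\le\theta\le1$. For $|z|,s<t$ its speed is at most $Ct$. Integrating first in $y$ and using (4.1), we get

$$\int t^{-d}\int_{Q(y,t)\cap\Gamma^+}|W_t-W_t(x_y)|\,dx\,dy\le Ct\int_t^\infty\sigma\big((\tfrac\tau2,\tfrac{5\tau}2)\big)\frac{d\tau}{\tau^2}.$$

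Each of the two bounds has integral at most $C\sigma(\mathbb R)$ against $dt/t$. ∎

**Proposition 4.2.** *Let $R_\alpha(u)<\infty$, and let $B$ be a closed ball with $x_y\in\Omega$ for all $y\in B$. There are $t_0>0$, vectors $a(y,t)\in U$ converging as $t\to0$ for a.e. $y\in B$, and a function $\varepsilon$ with $\int_B\int_0^{t_0}\varepsilon\frac{dt}t\,dy<\infty$, such that*

$$\inf_{c\in\mathbb R}\ t^{-d}\int_{Q(y,t)}|u-c-\pi a(y,t)1_{\Gamma^+}|\le\varepsilon(y,t),\tag{4.2}$$

$$\Big|A_{a(y,t)}\int\psi(z)N_f(y+tz)\,dz\Big|\le\varepsilon(y,t)\qquad\text{for all }\psi\in\mathcal T.\tag{4.3}$$

*Proof.* Take $W,h$ from Lemma 3.2. Choose $t_0$ so that the sets $Q(y,t)$, $y\in B$, $t<t_0$, lie in a compact subset of $\Omega$. Apply Lemma 4.1 to $W$ times a cutoff that equals one near this subset. Put $\bar W=c^\pm(y,t)$ on $\Gamma^\pm$, $a=c^+-c^-$, and

$$\varepsilon(y,t)=Ct^{-d}\int_{Q(y,t)}|W-\bar W|+Ct^{1-d}\int_{Q(y,t)}g,\qquad g=|\mathcal AW|+|\nabla h|.$$

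The first term is integrable by Lemma 4.1. The integral of the second is bounded by $C\int g\log^+(t_0/|\delta|)$, taken over the compact subset. This is finite because $g\in L^p_{\rm loc}$ and $p>1$.

The set $Q(y,t)$ is a uniformly bi-Lipschitz image of a cylinder, so Poincaré's inequality for $h$ gives (4.2). For (4.3), test $\mathcal A\bar W=\mathcal AW+\mathcal A(\bar W-W)$ with

$$\phi(x)=\psi\big((x'-y)/t\big)\,\big(1-|\delta(x)|/t\big)_+.$$

By the Gauss–Green formula, the left side gives $t^{d-1}A_a\int\psi(z)N_f(y+tz)\,dz$. Since $|\phi|\le1$ and $|\nabla\phi|\le C/t$, the right side has norm at most $t^{d-1}\varepsilon$. ∎

**Theorem 4.3.** *Let $R_\alpha(u)<\infty$ and let $\Gamma$ be a Lipschitz surface. For a.e. $y$ with $x_y\in J_u$, the number $k=\kappa(\nu_u(x_y))$ is at most $d-1$, and*

$$\int_0^1\beta^k_f(y,t)\frac{dt}t<\infty.$$

*Proof.* We may assume that $y$ is a Lebesgue point of $\nabla f$, that $a(y,t)\to a$, and that $\int_0^{t_0}\varepsilon(y,t)\frac{dt}t<\infty$. Choose $t_j\to0$ with $\varepsilon(y,t_j)\to0$.

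The blow-up of $u$ at $x_y$ is a nonconstant step function, and that of $\Gamma^+$ is a half-space. So (4.2) implies that $\pi a\ne0$ and that $\nu_u(x_y)$ is parallel to $N_f(y)$. From (4.3) with $\int\psi\ne0$ we get $A_aN_f(y)=0$. Thus $k\le\operatorname{rank}A_a\le d-1$.

Assume $k\geq1$, since $\beta_f^0=0$. Let $A'_a$ be the restriction of $A_a$ to $\mathbb R^{d-1}\times\{0\}$. It has the same rank as $A_a$, because $N_f(y)\in\ker A_a$ is transversal to this subspace. Hence, for small $t$, the $k$-th singular value of $A'_{a(y,t)}$ exceeds some $c(y)>0$. If $T$ is the span of its first $k$ right singular vectors, then $c(y)|P_T\zeta|\le|A'_{a(y,t)}\zeta|$ for all $\zeta$.

For $\psi\in\mathcal T_0$, the vector integral in (4.3) equals $(-\int\psi(z)\nabla f(y+tz)\,dz,\,0)$. Therefore $\beta^k_f(y,t)\le\varepsilon(y,t)/c(y)$ for small $t$. ∎

For $k=d-1$ this conclusion can be turned into a covering statement. From now on, $f_t(y)=\int f(y+t\zeta)\varphi(\zeta)\,d\zeta$, where $\varphi\geq0$ is an even mollifier supported in the unit ball of $\mathbb R^{d-1}$.

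**Lemma 4.4.** *Let $f$ be Lipschitz, and let $\int_0^1\beta_f^{d-1}(y,t)\frac{dt}t$ be bounded for $y$ in a compact set $K$. Then $f$ agrees on $K$ with a Lipschitz function in $B^1_{1,1}$.*

*Proof.* Take cutoffs $\chi_t$ that equal one on $K$, are supported in $\{\operatorname{dist}(\cdot,K)<t\}$, and satisfy $|\nabla^j\chi_t|\le Ct^{-j}$. Put

$$g^t=\chi_t\,\partial_tf_t,\qquad g=\chi_{1/2}f_{1/2}-\int_0^{1/2}g^t\,dt.$$

Then $g=f$ on $K$. We have $\partial_tf_t(z)=\int\nabla f(z+t\zeta)\cdot\zeta\varphi(\zeta)\,d\zeta$, and the kernel $\zeta\varphi$ and its derivatives have integral zero. If $y\in K$ is a point nearest to $z$, it follows that

$$G(z,t):=\sum_{j\le2}t^j|\nabla^jg^t(z)|\le C\beta_f^{d-1}(y,2t).$$

So $\int_0^{1/2}G(z,t)\frac{dt}t$ is bounded and has bounded support. In particular $g$ is Lipschitz. By Poincaré's inequality,

$$\int\beta_{g^t}(y,s)\,dy\le C\min\{s^{-1}\|g^t\|_1,\ s\|\nabla^2g^t\|_1\}.$$

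Integration against $ds/s$ gives at most $C\|G(\cdot,t)\|_1/t$, which is integrable in $t$. Hence $g\in B^1_{1,1}$. ∎

## 5 Construction of functions with prescribed jumps

If $S$ is a potential, then $W=S(\partial)v$ satisfies $\mathcal AW=0$ for every scalar $v$. We build suitable $v$ from a regularized distance.

**Lemma 5.1.** *For every Lipschitz surface there is $\rho\in C^\infty(\Gamma^+)$ with $\rho\simeq\delta$ and $|\nabla\rho|\simeq1$, such that the bounded function $b(x)=\beta_f(x',\rho(x))$ satisfies*

$$|\nabla^j\rho|\le C_j\rho^{1-j}b\qquad(j\ge2).$$

*For a.e. $y$, we have $b\to0$ and $\nabla\rho\to N_f(y)/(L+1)$ as $x\to x_y$ vertically. For a Besov surface, $b/\rho$ is integrable on $\Gamma^+$.*

*Proof.* Put $F(y,s)=f_s(y)+(L+1)s$, so that $1\le\partial_sF\le2L+1$. Define $\rho$ by $F(x',\rho(x))=x_d$.

A derivative of $F$ of order $j\ge2$ has the form $s^{-j}\int f(y+s\zeta)\tilde\varphi(\zeta)\,d\zeta$, where $\tilde\varphi$ is smooth, is supported in the unit ball and annihilates affine functions. It is therefore bounded by $Cs^{1-j}\beta_f(y,s)$. Repeated differentiation of the defining equation gives the bounds on $\nabla^j\rho$ by induction, since every term other than $\partial_sF\,\nabla^j\rho$ contains such a derivative.

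At Lebesgue points of $\nabla f$ we have $\beta_f\to0$, $\nabla_yF\to\nabla f$ and $\partial_sF\to L+1$ as $s\to0$. This gives the limits. Integrability follows from the substitution $x_d=F(y,s)$, using $f\in L^1$ for $s>1$. ∎

**Proposition 5.2.** *Let $\Sigma\subset\Omega$ be a Borel set. Assume either that $\kappa=0$ and $\Sigma$ is countably rectifiable, or that $\mathcal J\ne0$ and $\Sigma$ is Besov rectifiable with normal a.e. outside $Z$. Then some $u\in BV(\Omega)$ with $R_\alpha(u)<\infty$ has $J_u=\Sigma$ up to null sets.*

*Proof.* Consider the second case. Up to a null set, $\Sigma$ is a countable disjoint union of pieces $\{x_y\mid y\in K\}$ of Besov surfaces, where $K$ is bounded and $\pi S(N_f)\ne0$ on $K$ for a single potential $S$. The jump part of the derivative is linear and continuous on $BV$. So it suffices to construct $W\in BV$ for one piece, add the resulting fields with small positive coefficients, and apply Lemma 3.2.

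Let $m=\deg S$, and let $\theta\in C_c^\infty(-1,1)$ equal one near zero. For $\lambda\in C_c^\infty(\mathbb R^{d-1})$ and $0<\tau<1$ put

$$v=\lambda(x')\rho^m\theta(\rho/\tau)\ \text{ on }\Gamma^+,\qquad v=0\ \text{ on }\Gamma^-.$$

By Lemma 5.1 and the chain rule, on $\Gamma^+$ we have $|\nabla^jv|\le C_\lambda\rho^{m-j}$ for $j\le m$, and

$$|\nabla^{m+1}v|\le\big(C|\lambda(x')|/\tau+C_\lambda(1+b/\rho)\big)1_{\{\rho<\tau\}}.$$

Here $C$ is independent of $\lambda$ and $\tau$, and $C_\lambda$ is independent of $\tau$. The derivatives of order less than $m$ vanish on $\Gamma$. The trace of $\nabla^mv$ from above is $m!\,\lambda\,(N_f/(L+1))^{\otimes m}$. Since $b/\rho$ is integrable, a sufficiently small $\tau$ gives

$$\|\nabla^mv\|_{BV(\mathbb R^d)}\le C\|\lambda\|_1.$$

Write $1_K=\sum_i\lambda_i$ in $L^1$, with $\lambda_i\in C_c^\infty$ and $\sum_i\|\lambda_i\|_1<\infty$, and let $v_i$ correspond to $\lambda_i$. Then $W=\sum_iS(\partial)v_i$ converges in $BV$ and $\mathcal AW=0$. The jump part of $D(\pi W)$ is concentrated on $\Gamma$, with height $m!(L+1)^{-m}\,\pi S(N_f)\,1_K$.

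In the first case take the constant potential from (3.1). Then $m=0$, the term $b/\rho$ does not occur, and any Lipschitz surface will do. ∎

For binary images, the values away from the surface must be prescribed as well.

**Lemma 5.3.** *Let $q$ be a homogeneous polynomial of degree $m$ without real zeros on the unit sphere. Let $\Gamma$ be a Besov surface and $\chi\in C_c^\infty(\mathbb R^d)$. Then $q(\partial)v=\chi1_{\Gamma^+}$ has a solution with $\nabla^mv\in BV_{\rm loc}(\mathbb R^d)$.*

*Proof.* Put $v_0=\chi\rho^m/(m!\,q(\nabla\rho))$ on $\Gamma^+$ and $v_0=0$ on $\Gamma^-$. Let $g=\chi1_{\Gamma^+}-q(\partial)v_0$. Lemma 5.1 gives, on $\Gamma^+$,

$$|g|+\rho|\nabla g|+\rho|\nabla^{m+1}v_0|\le C(b+\rho).$$

As before, $\nabla^mv_0\in BV$.

Use a Whitney partition of unity on $\Gamma^+$ to write $g=\sum_Pg_P$. Here $g_P$ is supported in an enlarged Whitney cube $P$ whose side length $l_P$ is comparable to $\rho$ on $P$. Then

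$$\sum_P|P|\,\|\nabla g_P\|_\infty\le C\sum_{P\cap\operatorname{supp}\chi\ne\emptyset}l_P^{d-1}\sup_P(b+\rho)<\infty.$$

Indeed, for a fixed large $C_1$ we have $\sup_Pb\le C\beta_f(y,t)$ whenever $y$ lies in the projection of $P$ and $C_1l_P\le t\le2C_1l_P$. These regions in $(y,t)$ have bounded overlap, so the Besov condition gives convergence.

A Fourier multiplier $T$ that is smooth away from zero and homogeneous of degree zero satisfies $\|T\phi\|_1\le C|P|\|\phi\|_\infty$ for every $\phi$ with integral zero supported in a cube $P$ [19, Chapter III]. Apply this to $\phi=\nabla g_P$ and the multiplier $\xi^{\otimes m}/q(\xi)$. It shows that the convolution $v_1$ of $g$ with the standard fundamental solution of $q(\partial)$ has $\nabla^{m+1}v_1\in L^1$. Take $v=v_0+v_1$. ∎

## 6 Classification of differential graphs

### 6.1 Arbitrary dimension

**Theorem 6.1 (Meaning of the index).**

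i) *The index $\kappa$ is the largest $k\in\{0,\dots,d\}$ such that $J_u$ is flat in $k$ directions whenever $R_\alpha(u)<\infty$.*

ii) *If $\kappa=d-1$, every such $J_u$ is Besov rectifiable.*

iii) *If the graph is isotropic and $\kappa\le d-1$, every Besov rectifiable subset of $\Omega$ is such a jump set, up to null sets.*

*Proof.* i) Flatness in $\kappa$ directions follows from Theorem 4.3, since $\beta_f^k$ increases with $k$ and $J_u$ is rectifiable. For maximality let $\kappa<d$, and choose $a$ with $\pi a=1$ and $\operatorname{rank}A_a=\kappa$. Put $r=d-1-\kappa$ and choose coordinates with $\ker A_a=\operatorname{span}(e_1,\dots,e_r,e_d)$.

If $f$ is Lipschitz and depends only on $y_1,\dots,y_r$, then $\mathcal A(a1_{\Gamma^+})=A_aD1_{\Gamma^+}=0$. By Lemma 3.2, $1_{\Gamma^+}$ has finite energy. For $r=0$ this gives a jump set that is not null. For $r\ge1$, take $f$ and $K$ from Lemma A.1, translated so that $x_y\in\Omega$ for a density point $y$ of $K$. The jump set is then not flat in $d-r=\kappa+1$ directions.

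ii) Cover $J_u$ by countably many Lipschitz surfaces. On each of them, exhaust almost all of $J_u$ by compact sets on which the integral in Theorem 4.3 is bounded. Apply Lemma 4.4.

iii) Here $Z=\emptyset$, so $\mathcal J\ne0$ by Lemma 3.4. Apply Proposition 5.2. ∎

**Theorem 6.2 (A universal test image).** *There is a $C^1$ domain $D_*\Subset\Omega$ such that, for every differential graph, the following are equivalent:*

i) *$R_\alpha(1_{D_*})<\infty$.*

ii) *$R_\alpha$ is finite on $BV(\Omega)$.*

iii) *$R_\alpha\le C\|\cdot\|_{BV}$ for some $C$.*

iv) *The linear system (3.1) has a solution.*

*Proof.* Take $f,K$ from Lemma A.1 with $r=d-1$. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure. So $f$ agrees with some $C^1$ function on a subset of $K$ of positive measure. After a translation, there is thus a $C^1$ domain $D_*\Subset\Omega$ whose boundary contains $x_y$ for a set of $y\in K$ of positive measure.

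This boundary is not flat in one direction. By Theorem 6.1, i) implies $\kappa=0$, which is iv). If $a$ solves (3.1), Lemma 3.2 with $W=au$ gives iii). The implications from iii) to ii) and from ii) to i) are immediate. ∎

**Corollary 6.3.** *If an infimal convolution of finitely many differential graphs is finite on $BV(\Omega)$, then so is one of them.*

*Proof.* Combine Theorem 6.2 with Proposition 3.5. ∎

Theorem 6.2, applied to (1.1), also shows that $\operatorname{div}v=1_{D_*}$ has no solution for which $\nabla^2v$ is a measure.

### 6.2 Jump sets and binary images in the plane

**Theorem 6.4 (Trichotomy).** *Let $d=2$. The set $Z$ is finite, and exactly one of the following holds. Jump sets are those of functions with finite energy, taken up to null sets.*

I. *$\mathcal J=0$. The normal of every jump set lies in $Z$ almost everywhere.*

II. *$0\neq\mathcal J\ne\mathbb R[\xi]$. Every jump set is Besov rectifiable. Every Besov rectifiable subset of $\Omega$ with normal a.e. outside $Z$ is a jump set.*

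III. *$\mathcal J=\mathbb R[\xi]$. The functional is finite on $BV(\Omega)$, and the jump sets are all countably rectifiable Borel subsets of $\Omega$.*

*Proof.* Case I follows from Lemma 3.4 and Theorem 4.3. In case II we have $\kappa=1$, so Theorem 6.1 and Proposition 5.2 apply. In case III we have $\kappa=0$, so Theorem 6.2 and Proposition 5.2 apply. ∎

We say that the binary image $1_{\Gamma^+}$ has *finite energy near* $x_{y_0}\in\Gamma\cap\Omega$ if it agrees near this point with a function of finite energy. In case III this always holds. In case I it never holds if $f$ is $C^1$ and the normal at $x_{y_0}$ is outside $Z$. It remains to treat case II. We write $f\in BV^k$ if $f^{(k)}$ is a measure.

**Theorem 6.5 (Binary images).** *Let $d=2$ and let the graph be in case II.*

i) *Let $\mu=0$ and let $f$ be Lipschitz. Then $1_{\Gamma^+}$ has finite energy near $x_{y_0}$ if and only if $f\in B^1_{1,1}$ near $y_0$.*

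ii) *Let $\mu\ge1$ and let the graph have order one. Let $f$ be $C^1$, with normal at $x_{y_0}$ outside $Z$. Then $1_{\Gamma^+}$ has finite energy near $x_{y_0}$ if and only if $f\in BV^{\mu+1}$ near $y_0$.*

*Proof.* In ii) we use that the class of $C^1\cap BV^{\mu+1}$ curves does not depend on the axis over which a curve is written as a $C^1$ graph. This follows from the chain rule, since in one variable $BV$ is an algebra and is invariant under homeomorphic changes of variable.

*Necessity in i).* Apply Proposition 4.2 near $y_0$, with $u=1_{\Gamma^+}$ there, and write $a=a(y,t)$. By (4.2), $|\pi a-1|\le C\varepsilon$. Since (3.1) has no solution, $\pi$ factors through $a\mapsto A_a$. Hence $|\pi a|\le C(|A_ae_1|+|A_ae_2|)$.

Use (4.3) first with one fixed $\psi$ of nonzero integral, and then with all $\psi\in\mathcal T_0$. This gives

$$|A_ae_2|\le C(|A_ae_1|+\varepsilon),\qquad |A_ae_1|\,\beta_f\le\varepsilon.$$

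Thus $1\le C(|A_ae_1|+\varepsilon)$. Multiplying by the bounded function $\beta_f$ gives $\beta_f\le C\varepsilon$. For a smooth cutoff $\zeta$ supported near $y_0$ we have $\beta_{\zeta f}\le C(\beta_f+t)$, so $\zeta f\in B^1_{1,1}$.

*Necessity in ii).* Rotate so that $\xi_1^\mu$ divides $q_0$. Then $\pm e_2\in Z$. After a further half turn if needed, $u=1_{\{x_1>\gamma(x_2)\}}$ in a small rectangle $I_1\times I_2$, where $\gamma\in C^1$ and $\gamma(I_2)\Subset I_1$. By Lemma 3.2, $u=\pi W$ with $\mathcal AW=0$.

The kernel of $\mathcal A(\tau,1)$ in $\mathbb R[\tau]\otimes U$ is a direct summand, because the quotient is torsion free. Its elements homogenize to potentials, so $\tau^\mu$ divides $\pi$ on this kernel. Therefore $\pi$ agrees there with $\tau^\mu l(\tau)$ for a polynomial $l$ with values in $U^*$. Linear algebra over $\mathbb R(\tau)$ now gives

$$r(\tau)\big(\pi-\tau^\mu l(\tau)\big)=P(\tau)\mathcal A(\tau,1),$$

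with a polynomial row vector $P$ and a polynomial $r=\sum_{i\ge j}r_i\tau^i$, where $r_j=1$. Homogenize this identity to a large degree $M$ and apply it to $W$. For certain $l_i\in U^*$ we obtain

$$\sum_{i\ge j}r_i\,\partial_1^i\partial_2^{M-i}u=\sum_{i\ge j+\mu}\partial_1^i\partial_2^{M-i}\,l_iW.\tag{6.1}$$

Choose $\eta\in C_c^\infty(I_1)$ with $\eta^{(j)}=1$ near $\overline{\gamma(I_2)}$. As a function of $x_2$, the integral $\int u\,\eta^{(i)}dx_1$ equals $-\gamma$ plus a constant for $i=j$, and is constant for $i>j$. The functions $W_i=\int W\eta^{(i)}dx_1$ satisfy

$$\mathbb A(e_2)W_i'=\int\eta^{(i)}\,\mathbb AW\,dx_1+\mathbb A(e_1)W_{i+1}.$$

The right side is a measure and $\mathbb A(e_2)$ is injective, so $W_i\in BV(I_2)$. Testing (6.1) with $\eta(x_1)$ gives

$$\gamma^{(M-j)}=\sum_{i\ge j+\mu}\pm\, l_iW_i^{(M-i)}.$$

Up to a polynomial, $\gamma$ is thus a sum of at least $\mu$-fold primitives of $BV$ functions. Hence $\gamma\in BV^{\mu+1}$.

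*Sufficiency in both cases.* Let $u=\chi1_{\Gamma^+}$, with $\chi$ smooth and supported close to $x_{y_0}$. By Lemma 3.4 there is a potential with $\pi S=q:=q_0|\xi|^{2M}$. Factor $q=q_1\cdots q_s$ into pairwise coprime homogeneous polynomials. Here $q_1$ has no real zeros on the circle, and each other factor is a power of a real linear form, with exponent at most $\mu$. Partial fractions give

$$\frac Sq=\sum_i\frac{S_i}{q_i},\qquad S_i\text{ homogeneous of degree }\deg q_i.$$

Since $\mathcal AS=0$ and $\pi S=q$, coprimality implies that $\mathcal AS_i=q_iL_i$ and $\pi S_i=c_iq_i$. The $L_i$ are linear in $\xi$ with $\sum L_i=0$, and the $c_i$ are constants with $\sum c_i=1$.

Suppose that we find $v_i$ with $q_i(\partial)v_i=u$ and $\nabla^{\deg q_i}v_i\in BV_{\rm loc}(\mathbb R^2)$. Then $W=\sum_iS_i(\partial)v_i$ lies in $BV(\Omega,U)$ and satisfies

$$\mathcal AW=\sum_iL_i(\partial)u=0,\qquad \pi W=u.$$

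So $R_\alpha(u)<\infty$ by Lemma 3.2.

Lemma 5.3 provides $v_1$, because $BV^2\subset B^1_{1,1}$ locally. For any other factor we may rotate and normalize so that $q_i=\xi_1^k$ with $k\le\mu$, and $u=\chi1_{\{x_1>\gamma(x_2)\}}$ with $\gamma\in BV^{k+1}_{\rm loc}(\mathbb R)$. Integrating $k$ times in $x_1$ from the curve gives

$$v_i=(x_1-\gamma(x_2))_+^k\,G(x,\gamma(x_2))$$

with $G$ smooth. Then $\nabla^kv_i$ is the product of $1_{\{x_1>\gamma\}}$ and a smooth function of $(x,\gamma,\dots,\gamma^{(k)})$. Both factors are locally bounded and locally $BV$, and hence so is their product. ∎

**Remark 6.6.** The sufficiency proof allows arbitrary cutoffs, so it can be combined with a partition of unity. For an isotropic planar graph in case II and a Lipschitz domain $D\Subset\Omega$, we conclude that $R_\alpha(1_D)<\infty$ if and only if $\partial D$ is locally a Besov curve. This includes polygons and $C^{1,s}$ domains with $s>0$, and proves the assertions about (1.1).

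In particular, no isotropic planar graph that admits contours can force their total curvature to be finite. The anisotropic functional (2.3) with $k=1$ does force this, locally along $C^1$ contours with nonhorizontal tangent. It does so without lifting the image to a space of positions and orientations, as is done in [10].

## 7 Conclusions

The discontinuities that a differential regularization graph allows are governed by its principal part, which involves only the nodes of order at most one. An algebraic index measures the flatness that the graph imposes, and a single linear system decides whether it accepts all of $BV$. The necessary conditions hold for every function of finite energy. They therefore hold for every finite-energy reconstruction, whatever the forward operator and the data.

Three points are not settled here. For $1\le\kappa\le d-2$ we determine the optimal number of flat directions, but not the exact class of jump sets. We do not classify jumps with exceptional normals. Finally, for anisotropic planar graphs of higher order, only the sufficiency in Theorem 6.5 ii) is proved.

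## A Appendix

**Lemma A.1.** *Let $1\le r\le d-1$. There are a Lipschitz function $f$ on $\mathbb R^{d-1}$, depending only on $y_1,\dots,y_r$, and a compact set $K$ of positive measure, such that $\int_0^1\beta_f^{d-r}(y,t)\frac{dt}t=\infty$ for a.e. $y\in K$.*

*Proof.* For a large integer $\Lambda$ let

$$h(s)=\sum_{j\ge1}j^{-1}\Lambda^{-j}\sin(\Lambda^js),\qquad H(y)=\sum_{i\le r}h(y_i).$$

The function $h$ is bounded and lies in $W^{1,2}_{\rm loc}$. Take an even $\chi\in C_c^\infty(-1/d,1/d)$ with $\chi\ge0$ and integral one. Its Fourier transform $\hat\chi$ is positive on $[0,2]$.

The integrals of $\cos(\theta+\tau z)$ against $\chi'(z)$ and $\chi''(z)$ are $\tau\hat\chi(\tau)\sin\theta$ and $-\tau^2\hat\chi(\tau)\cos\theta$. Both are $O(\min\{\tau,1/\tau\})$. For $1\le\tau\le2$, one of them has modulus at least $c>0$. Moreover, $\sum_{i\ne j}i^{-1}\Lambda^{-|i-j|}\le C/(\Lambda j)$. So for large $\Lambda$, all $s$ and all $t\in[\Lambda^{-j},2\Lambda^{-j}]$, one of $\zeta=\chi',\chi''$ satisfies

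$$\Big|\int\zeta(z)h'(s+tz)\,dz\Big|\ge\frac c{2j}.$$

A subspace $T\subset\mathbb R^{d-1}$ of dimension $d-r$ meets $\operatorname{span}(e_1,\dots,e_r)$ nontrivially. Hence $|P_Te_i|\ge r^{-1/2}$ for some $i\le r$. Let $\psi\in\mathcal T_0$ be a fixed small multiple of $\zeta(z_i)\prod_{l\ne i}\chi(z_l)$. Then $\int\psi(z)\nabla H(y+tz)\,dz$ is parallel to $e_i$. Choosing $\zeta$ as above, we get $\beta_H^{d-r}(y,t)\ge c'/j$ for these $t$. Therefore $\int_0^1\beta_H^{d-r}(y,t)\frac{dt}t=\infty$ for every $y$.

It remains to replace $H$ by a Lipschitz function. Since $h$ is bounded and a.e. differentiable, the compact set

$$K_1=\{s\in[0,1]\mid |h(s')-h(s)|\le\lambda|s'-s|\text{ for all }s'\}$$

has positive measure for large $\lambda$. Let $\tilde h$ be a Lipschitz extension of $h|_{K_1}$, and put $f(y)=\sum_{i\le r}\tilde h(y_i)$ and $K=K_1^{d-1}$. With $\varrho=\operatorname{dist}(\cdot,K)$ we have $|H-f|\le C\varrho$. Integration by parts gives

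$$\beta_H^{d-r}(y,t)\le\beta_f^{d-r}(y,t)+Ct^{-d}\int_{B_t(y)}\varrho.$$

The last term is integrable against $dt/t$ for a.e. $y\in K$, because

$$\int_K\int_0^1t^{-d}\int_{B_t(y)}\varrho\,dz\,\frac{dt}t\,dy\le C\int_{\{0<\varrho<1\}}\varrho(z)\int_{\varrho(z)}^1\frac{dt}{t^2}\,dz<\infty.\qquad∎$$
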